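# Diagonal Shrinkage and Nearly Linear Time Prediction for Nonparametric Mixed-Effects Models with Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Lu (2000) approximated the best linear unbiased predictor (BLUP) in a wavelet mixed-effects model by diagonal shrinkage, using an asymptotic argument for uniform designs. This article treats arbitrary designs. We assume a fixed dimension $d$, uncorrelated errors with positive variances, prior variances proportional to $2^{-2\ell s}$ at level $\ell$ with $s>d/2$, and wavelets of regularity greater than $s$. For every design that identifies the fixed effects, the BLUP is exactly a diagonal shrinkage in a redundant, design-adapted system with one function for each dyadic cube. Above the coarsest level these functions decay exponentially, with constants that depend on neither the design nor the error variances.

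As a consequence, the standardized covariance matrix of the data can be inverted in factored form, and its log-determinant found, to accuracy $\varepsilon$ in $nL^{O(1)}$ exact arithmetic operations. Here $L$ is logarithmic in $n$, $1/\varepsilon$ and the signal-to-noise ratio. The same holds for Matérn covariances of any fixed smoothness. For either covariance with known mean, an observation can be added or removed, or a prediction made, in $L^{O(1)}$ operations.

*Key words and phrases:* Best linear unbiased prediction, generalized cross validation, irregular design, kriging, Matérn covariance, pyramid algorithm, wavelet shrinkage.

## 1 Introduction

Consider the regression model

$$y_i=f(t_i)+\sigma_i\epsilon_i,\qquad i=1,\dots,n,\quad t_i\in[0,1]^d, \tag{1}$$

where the $\sigma_i>0$ are given and the $\epsilon_i$ are uncorrelated with mean zero and variance one. Write $Y=(y_1,\dots,y_n)^T$ and $R=\mathrm{diag}(\sigma_i^2)$. The design points may cluster at many scales, leave holes, repeat, or lie along curves.

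For $d=1$, Huang and Lu (2000) took the coarse coefficients of $f$ as fixed effects and its wavelet coefficients as uncorrelated random effects. They showed that the BLUP is also a Sobolev regularization estimator and, following Li (1982), is minimax among linear estimators. Because it involves a dense $n\times n$ inverse, they approximated it by a diagonal shrinkage that the pyramid algorithm can compute. The optimality places no restriction on the spread of the design. The approximation, their Theorem 4.1, requires a uniform design, equal error variances, and a prior variance that is asymptotically negligible beside the error variance. Our purpose is to obtain the optimality, the diagonal form and the fast algorithm together without these requirements.

Wavelet methods for irregular designs, such as those of Kovac and Silverman (2000) and Haris, Simon and Shojaie (2018), define other estimators. Equivalent-kernel descriptions of the posterior mean assume a regular design distribution (Silverman (1984), Yang, Bhattacharya and Pati (2017)). Fast exact algorithms for arbitrary designs exist for Markov priors on the line (Wecker and Ansley (1983)) and for priors with a tree structure (Chou, Willsky and Benveniste (1994), Katzfuss (2017)). Angleitner, Faustmann and Melenk (2023) showed that the inverses of certain kernel matrices have good hierarchical approximations, which is a result on existence.

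The closest work is that of Schäfer, Sullivan and Owhadi (2021) and Schäfer, Katzfuss and Owhadi (2021). They proved nearly linear complexity for Green's functions of elliptic operators of integer order at homogeneously spread points. Their constants depend on the ratio of the largest hole to the smallest separation. Our logarithmic exponents are larger, but our bounds involve no geometric feature of the design, and they allow fractional smoothness and unequal error variances. To our knowledge, no such bound was available for Matérn or smooth wavelet priors when $d\ge2$.

Several of the tools are borrowed. The recursion over scales is a Kalman filter of the kind studied by Chou, Golden and Willsky (1993). Eliminating one well-conditioned, localized level at a time is the strategy of Owhadi (2017). Conjugation by exponential weights is due to Combes and Thomas (1973). Splitting a kernel by scale and interpolating the pieces is standard in fast summation (Fong and Darve (2009), Jiang and Greengard (2025)). The new step is an inequality between covariance *kernels*, which says that exponential conjugation barely changes the fine-scale part of the prior. An inequality between kernels survives restriction to any design, and conjugation does not change $R$ at all.

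Section 2 describes the prior model. Section 3 decomposes the BLUP by levels. Section 4 gives the equivalence with diagonal shrinkage, and Section 5 gives the computational results. Section 6 contains concluding remarks. The algorithm is described in Appendix A, and the proofs are in Appendix B.

## 2 The prior model

Fix $d\ge1$ and $s>d/2$. Let $V_j\subset V_{j+1}\subset\cdots$ be a multiresolution analysis of $L_2[0,1]^d$ with the following properties, for some $r>s$.

- **(W1)** $V_\ell$ has an orthonormal basis $\phi_{\ell,k}$, $k\in\{0,\dots,2^\ell-1\}^d$, and $\phi_{\ell,k}(t)=0$ unless $|2^\ell t-k|\le c_0$.
- **(W2)** The functions $x\mapsto2^{-\ell d/2}\phi_{\ell,k}(2^{-\ell}x)$ are uniformly bounded in the Hölder norm $C^r$.
- **(W3)** $V_j$ contains the polynomials of degree less than $r$.

Tensor products of sufficiently regular interval wavelets (Cohen, Daubechies and Vial (1993)) qualify. Let $\{\psi_{\ell,k}\}_k$ be an orthonormal basis of $V_{\ell+1}\ominus V_\ell$. The model is

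$$f=\sum_k\beta_k\phi_{j,k}+\sum_{\ell\ge j}\sum_k\gamma_{\ell,k}\psi_{\ell,k},\qquad E\gamma_{\ell,k}^2=\lambda_\ell=\delta^24^{-s\ell}, \tag{2}$$

where $\delta>0$. The $\beta_k$ are fixed and unknown. The $\gamma_{\ell,k}$ have mean zero and are uncorrelated with each other and with the errors. No distributional form is assumed.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\preceq$ is the positive semidefinite order. The positive constants $C$ and $\eta$ may change from line to line. They, and the constants in $O(\cdot)$, depend only on $d$, $s$ and the wavelet system, including $j$.

It is useful to rewrite the prior. Let $P_\ell(t,t')=\sum_k\phi_{\ell,k}(t)\phi_{\ell,k}(t')$, and put $a_\ell^2=\lambda_{\ell-1}-\lambda_\ell=(4^s-1)\lambda_\ell$. The random part of (2) has covariance $\mathcal W=\sum_{\ell\ge j}\lambda_\ell(P_{\ell+1}-P_\ell)$. Since $P_\ell(t,t)\le C2^{\ell d}$ and $2s>d$, summation by parts gives

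$$\mathcal W+\lambda_jP_j=\mathcal W_{j+1},\qquad\text{where}\quad\mathcal W_\ell=\sum_{p\ge\ell}a_p^2P_p. \tag{3}$$

The error of a linear unbiased predictor is unchanged when an element of $V_j$ is added to $f$. We may therefore use $\mathcal W_{j+1}$ in place of $\mathcal W$ without changing the BLUP or any such error covariance.

Define the row vectors $v_\ell(t)=a_\ell(\phi_{\ell,k}(t))_k$ for $\ell\ge j$. The refinement equation reads

$$v_{\ell-1}(t)=v_\ell(t)H_\ell,\qquad H_\ell^TH_\ell=4^sI, \tag{4}$$

where $H_\ell$ is $2^s$ times the usual low-pass filter matrix.

In Section 5 we also consider the Matérn covariance $\delta^2\mathcal M(\kappa(t-t'))$ on $\mathbb R^d$, where $\kappa>0$, $\nu=s-d/2$, and

$$\mathcal M(h)=\frac1{\Gamma(\nu)}\int_0^\infty\tau^{\nu-1}e^{-\tau-|h|^2/(4\tau)}\,d\tau. \tag{5}$$

The constants will not depend on $\kappa$.

## 3 The BLUP

Let $\Phi_\ell$ be the matrix with rows $v_\ell(t_i)$. Whenever the BLUP is discussed, we assume that the fixed effects are identified, that is, $\Phi_j$ has full column rank. Put

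$$W_\ell=[\mathcal W_\ell(t_i,t_{i'})],\qquad w_\ell(t)=[\mathcal W_\ell(t_i,t)]_{i=1}^n,\qquad M_\ell=R+W_\ell.$$

For $\ell\ge j$ define

$$G_\ell=\Phi_\ell^TM_{\ell+1}^{-1}\Phi_\ell,\qquad\tilde v_\ell(t)=v_\ell(t)-w_{\ell+1}(t)^TM_{\ell+1}^{-1}\Phi_\ell. \tag{6}$$

Thus $G_\ell$ is the information about level $\ell$ when all finer levels are counted as noise. Set $J_j=G_j^{-1}$, and $J_\ell=(I+G_\ell)^{-1}$ for $\ell>j$. Let $\hat f$ be the BLUP, and let $\mathcal V$ be the covariance kernel of $f-\hat f$.

**Theorem 3.1.** *Assume (1), (2) and (W1)–(W3), with identified fixed effects.*

*(i) For $\ell>j$,*

$$G_{\ell-1}=H_\ell^T(I-J_\ell)H_\ell,\qquad\tilde v_{\ell-1}=\tilde v_\ell J_\ell H_\ell. \tag{7}$$

*In particular, $0\preceq G_\ell\preceq4^sI$ for every $\ell\ge j$.*

*(ii) We have*

$$\mathcal V(t,t')=\sum_{\ell\ge j}\tilde v_\ell(t)J_\ell\tilde v_\ell(t')^T,\qquad\hat f(t)=\sum_{i=1}^n\mathcal V(t,t_i)\,y_i/\sigma_i^2. \tag{8}$$

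The second equation in (7) is the refinement equation (4) with one extra filter, $J_\ell$, which carries the effect of the design. Its condition number is at most $1+4^s$, however badly conditioned the covariance matrix of $Y$ may be.

Good conditioning alone does not give a fast algorithm. Each inversion in (7) could multiply the effective bandwidth by a large factor, and these factors would accumulate over the levels. The next section shows that this does not happen.

## 4 Exact equivalence

Let $g_{\ell,k}$ be the $k$th component of $\tilde v_\ell J_\ell^{1/2}$. There is one such function for each dyadic cube of side at most $2^{-j}$, and it does not depend on $Y$. Put

$$\pi_{\ell,k}=\sum_i\frac{g_{\ell,k}(t_i)^2}{\sigma_i^2},\qquad\hat\theta_{\ell,k}=\frac1{\pi_{\ell,k}}\sum_i\frac{g_{\ell,k}(t_i)\,y_i}{\sigma_i^2},$$

with $0/0=0$. Thus $\hat\theta_{\ell,k}$ is the weighted least squares coefficient of $Y$ on the single regressor $g_{\ell,k}$.

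**Theorem 4.1.** *Under the conditions of Theorem 3.1, $0\le\pi_{\ell,k}\le1$ and*

$$\hat f=\sum_{\ell\ge j}\sum_k\pi_{\ell,k}\,\hat\theta_{\ell,k}\,g_{\ell,k},\qquad\mathcal V(t,t')=\sum_{\ell\ge j}\sum_kg_{\ell,k}(t)g_{\ell,k}(t'). \tag{9}$$

*For all $\ell>j$ and all $k$, $k'$ and $t$,*

$$|G_\ell(k,k')|+|J_\ell(k,k')|\le Ce^{-\eta|k-k'|}, \tag{10}$$

$$|g_{\ell,k}(t)|\le C\delta\,2^{-\ell(s-d/2)}e^{-\eta|2^\ell t-k|},\qquad\sum_i\frac{g_{\ell,k}(t_i)^2}{\sigma_i^2}\,e^{\eta|2^\ell t_i-k|}\le C. \tag{11}$$

*The constants do not depend on $n$, the $t_i$, the $\sigma_i$ or $\delta$.*

The first bound in (11) gives $g_{\ell,k}$ the same bounds on size and width as the prior term $\lambda_\ell^{1/2}\psi_{\ell,k}$, apart from an exponential tail. The second shows that even very precise distant observations receive little weight.

In the Gaussian case with a flat prior on $\beta$, the posterior is the law of $\hat f+\sum\zeta_{\ell,k}g_{\ell,k}$, where the $\zeta_{\ell,k}$ are independent standard normal variables. So the posterior is again a series of localized, independent random effects.

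To see the connection with Huang and Lu (2000), idealize a uniform design by replacing each sum $\sum_i\sigma_i^{-2}F(t_i)$ with $(n/\sigma^2)\int F$. Then $G_\ell=a_\ell^2(\lambda_\ell+\sigma^2/n)^{-1}I$, the function $g_{\ell,k}$ is a multiple of $\phi_{\ell,k}$, and

$$\pi_{\ell,k}=\frac{\lambda_{\ell-1}}{\lambda_{\ell-1}+\sigma^2/n}-\frac{\lambda_\ell}{\lambda_\ell+\sigma^2/n},\qquad\ell>j.$$

The sum in (9) telescopes. It multiplies each empirical wavelet coefficient at level $\ell$ by $\lambda_\ell/(\lambda_\ell+\sigma^2/n)$, which is their shrinkage rule.

## 5 Computation and adaptive variants

Let $\mathcal K$ be either the wavelet kernel $\mathcal W_{j+1}$, under (W1)–(W3), or the Matérn covariance. In the second case the design points may lie anywhere in $\mathbb R^d$. For $0<\varepsilon<1/2$, put

$$A=I+\left[\frac{\mathcal K(t_i,t_{i'})}{\sigma_i\sigma_{i'}}\right],\qquad y=R^{-1/2}Y,\qquad\rho=\delta^2\sum_i\sigma_i^{-2},\qquad L=\log\frac{2+n+\rho}{\varepsilon}.$$

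Costs are counted in exact real arithmetic. A comparison, an integer part, and an evaluation of an elementary function or a scaling function each count as one operation. The filter coefficients are taken as given.

**Theorem 5.1.** *For either kernel, every design and all $\sigma_i>0$, a deterministic algorithm computes*

- *a matrix $\mathsf S$, in factored form, with $\|\mathsf S-A^{-1}\|\le\varepsilon$;*
- *the diagonal of $\mathsf S$;*
- *a number within $\varepsilon$ of $\log\det A$.*

*For the wavelet kernel this takes $O(nL^{3d+2})$ operations, after which multiplication of a vector by $\mathsf S$ takes $O(nL^{d+1})$. For the Matérn kernel the two costs are $O(nL^{9d+3})$ and $O(nL^{4d+1})$.*

Since $I\preceq A\preceq(1+C\rho)I$, relative accuracy has the same order of cost as absolute accuracy. The resulting fast predictor keeps the Gauss-Markov type optimality, for all linear combinations of function values at once.

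**Corollary 5.2.** *Under the conditions of Theorem 3.1, one can compute in $O(nL^{3d+2})$ operations a linear unbiased predictor $\tilde f$, given as a combination of $O(nL)$ scaling functions, such that*

$$E\{u(\tilde f)-u(f)\}^2\le(1+\varepsilon)\,E\{u(\hat f)-u(f)\}^2$$

*for every $\beta$ and every finite linear combination $u$ of point evaluations.*

In practice $\delta$ and the other parameters are chosen from the data. Let $X$ be the standardized design matrix of the fixed effects, and put

$$Q=A^{-1}-A^{-1}X(X^TA^{-1}X)^{-1}X^TA^{-1}.$$

The generalized cross validation score is $n|Qy|^2/(\mathrm{tr}\,Q)^2$. For given $R$, the restricted likelihood criterion is $y^TQy+\log\det A+\log\det(X^TA^{-1}X)$. Both are built from the outputs of Theorem 5.1, so neither needs a dense matrix or a randomized trace estimate.

The algorithm is local at every level, and this makes it possible to update it.

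**Theorem 5.3.** *Let $f$ have mean zero and either covariance $\mathcal K$, and let it be uncorrelated with the errors. Fix $\varepsilon$ and upper bounds for $n$ and $\rho$, and define $L$ from them. A deterministic data structure, initially empty, performs each of the following in $L^{O(1)}$ operations:*

*(i) insert or delete an observation $(t_i,\sigma_i,y_i)$;*

*(ii) for any $t$, report the best linear predictor of $f(t)$ to within $\varepsilon\delta|y|$, and its mean squared error to within $\varepsilon\delta^2$;*

*(iii) report $\log\det A$ to within $\varepsilon$, and $y^TA^{-1}y$ to within $\varepsilon|y|^2$.*

This is relevant to sequential designs, whose points often accumulate in small regions.

## 6 Concluding discussion

With uncorrelated errors, the diagonal form of the BLUP and its fast computation do not depend on a uniform design. An arbitrary design adds one well-conditioned, exponentially localized filter at each level of the pyramid. The same mechanism gives nearly linear time kriging and likelihood evaluation for Matérn fields.

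The results have limits. The system $\{g_{\ell,k}\}$ is redundant and depends on the prior parameters, and we have not studied nonlinear thresholding of its coefficients. The proofs use the fact that $R$ is diagonal. For a standardized covariance matrix that is only spectrally equivalent to $A$, Theorem 5.1 supplies a preconditioner but not the determinant. Finally, the logarithmic exponents have not been optimized, and we make no claim about running times in floating point arithmetic.

## 7 Appendix A. The pyramid algorithm

A *pyramid* consists of matrices $F_\ell$ with $n$ rows and matrices $K_\ell\succeq0$, for $0\le\ell_0\le\ell\le N$, together with matrices $H_\ell$ such that $F_{\ell-1}=F_\ell H_\ell$. For a pyramid we write

$$A_\ell=I+\sum_{p=\ell}^NF_pK_pF_p^T,\quad U_\ell=A_{\ell+1}^{-1}F_\ell,\quad G_\ell=F_\ell^TU_\ell,\quad J_\ell=(I+K_\ell G_\ell)^{-1},$$

with $A_{N+1}=I$. The last inverse exists because $K_\ell G_\ell$ has nonnegative eigenvalues.

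From $A_\ell U_\ell=F_\ell(I+K_\ell G_\ell)$ we get $A_\ell^{-1}F_\ell=U_\ell J_\ell$. Hence $U_{\ell-1}=U_\ell J_\ell H_\ell$ and $A_{\ell+1}^{-1}-A_\ell^{-1}=U_\ell J_\ell K_\ell U_\ell^T$. It follows that

$$G_N=F_N^TF_N,\qquad G_{\ell-1}=H_\ell^TG_\ell J_\ell H_\ell,\qquad\det A_{\ell_0}=\prod_\ell\det(I+K_\ell G_\ell), \tag{12}$$

$$A_{\ell_0}^{-1}=I-F_NS_NF_N^T,\qquad S_\ell=J_\ell K_\ell+J_\ell H_\ell S_{\ell-1}H_\ell^TJ_\ell^T,\qquad S_{\ell_0}=J_{\ell_0}K_{\ell_0}. \tag{13}$$

Each column of $F_\ell$ is attached to a *site* in $2^{-\ell}\mathbb Z^d$. For a square matrix $Z$ at level $\ell$, let $[Z]_b$ be obtained by setting to zero the entries whose two sites are more than $b2^{-\ell}$ apart. Call $Z$ *$b$-banded* if $Z=[Z]_b$. Let $\|Z\|_*$ be the largest absolute row or column sum. This norm is submultiplicative, dominates $\|Z\|$, and does not increase under truncation.

We require the following, for constants $c\ge2$ and $\eta>0$ and parameters $\omega\ge1$ and $B\ge2$.

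- **(P1)** Each site at level $\ell$ carries at most $\omega$ columns and lies within $c2^{-\ell}$ of a design point. An entry of $F_\ell$ or $H_\ell$ vanishes if the locations of its row and column are more than $c2^{-\ell}$ apart.
- **(P2)** $A_\ell\preceq cA_{\ell+1}$.
- **(P3)** $\|H_\ell\|_*\le B$. For $Z=K_\ell,G_\ell,J_\ell$ and all $b>0$, we have $\|Z\|_*\le B$ and $\|Z-[Z]_b\|_*\le Be^{-\eta b}$.

The algorithm has two integer parameters, $b\ge2c$ and $p_0$. Its inputs are $F_N$, the $H_\ell$, and $b$-banded matrices $\hat K_\ell$ with $\|\hat K_\ell-K_\ell\|_*\le2Be^{-\eta b}$. Starting from $\hat G_N=G_N$, it computes

$$\hat E_\ell=I-\frac{I+\hat K_\ell\hat G_\ell}{c},\qquad\hat J_\ell=\Big[\frac1c\sum_{p=0}^{p_0}\hat E_\ell^{\,p}\Big]_b,\qquad\hat G_{\ell-1}=[H_\ell^T\hat G_\ell\hat J_\ell H_\ell]_b. \tag{14}$$

The estimate of $\log\det A_{\ell_0}$ is

$$\sum_\ell\mathrm{tr}\Big\{(\log c)I-\sum_{p=1}^{p_0}\hat E_\ell^{\,p}/p\Big\}. \tag{15}$$

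Define $\hat S_\ell$ by putting $\hat J_\ell$ and $\hat K_\ell$ into (13), and let $\mathsf S=I-F_N\hat S_NF_N^T$. To apply $\mathsf S$ to a vector $y$, make two sweeps:

$$y^{(N)}=F_N^Ty,\qquad y^{(\ell-1)}=H_\ell^T\hat J_\ell^Ty^{(\ell)};\qquad x^{(\ell)}=\hat J_\ell\big(\hat K_\ell y^{(\ell)}+H_\ell x^{(\ell-1)}\big). \tag{16}$$

The term $H_\ell x^{(\ell-1)}$ is omitted at $\ell=\ell_0$. Then $x^{(\ell)}=\hat S_\ell y^{(\ell)}$ and $\mathsf Sy=y-F_Nx^{(N)}$.

## 8 Appendix B. Proofs

**Proof of Theorem 3.1:** (i) For $\ell>j$ we have $M_\ell=M_{\ell+1}+\Phi_\ell\Phi_\ell^T$. Hence $M_\ell M_{\ell+1}^{-1}\Phi_\ell=\Phi_\ell(I+G_\ell)$, or

$$M_\ell^{-1}\Phi_\ell=M_{\ell+1}^{-1}\Phi_\ell J_\ell.$$

Insert this in (6) at level $\ell-1$. Using (4), $G_\ell J_\ell=I-J_\ell$ and $w_\ell^T=w_{\ell+1}^T+v_\ell\Phi_\ell^T$, we obtain (7). The bound follows from $0\preceq I-J_\ell\preceq I$ and (4).

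(ii) For $\ell>j$ put $\mathcal V_\ell(t,t')=\mathcal W_\ell(t,t')-w_\ell(t)^TM_\ell^{-1}w_\ell(t')$. This is the error covariance of the best linear predictor for a centered signal with covariance $\mathcal W_\ell$.

Consider model (1) with signal $v_\ell\xi+Z$, where $Z$ is centered with covariance $\mathcal W_{\ell+1}$, and $\xi$, $Z$ and the errors are uncorrelated. Then

$$v_\ell(t)\xi+Z(t)=w_{\ell+1}(t)^TM_{\ell+1}^{-1}Y+\tilde v_\ell(t)\xi+e(t),$$

where $e(t)=Z(t)-w_{\ell+1}(t)^TM_{\ell+1}^{-1}(Y-\Phi_\ell\xi)$. The process $e$ is centered, is uncorrelated with $\xi$ and $Y$, and has covariance $\mathcal V_{\ell+1}$. So predicting the signal amounts to predicting $\tilde v_\ell(t)\xi$.

If $\ell>j$ and $\xi$ is centered with covariance $I$, its best linear predictor has error covariance $J_\ell$. Thus $\mathcal V_\ell=\mathcal V_{\ell+1}+\tilde v_\ell J_\ell\tilde v_\ell^T$. If $\ell=j$ and $\xi$ is fixed, the Gauss-Markov theorem gives $\mathcal V=\mathcal V_{j+1}+\tilde v_jJ_j\tilde v_j^T$. Since $0\le\mathcal V_\ell(t,t)\le\mathcal W_\ell(t,t)\to0$, the first formula in (8) follows.

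Now write $\hat f(t)=\sum_il_iy_i$. By optimality, $f(t)-\hat f(t)$ is uncorrelated with every linear function of $Y$ that has mean zero for all $\beta$. One such function is $y_i-\hat f(t_i)=f(t_i)-\hat f(t_i)+\sigma_i\epsilon_i$. This gives $\mathcal V(t,t_i)-l_i\sigma_i^2=0$. Q.E.D.

For $z\in\mathbb R^d$ define

$$D=\mathrm{diag}(e^{z\cdot t_i}),\qquad D_p=\mathrm{diag}(e^{2^{-p}z\cdot k})_k,\qquad v_p^z(t)=e^{z\cdot t}v_p(t)D_p^{-1}.$$

The matrix with rows $v_p^z(t_i)$ is $\Phi_p^z=D\Phi_pD_p^{-1}$. Two lemmas are needed for Theorem 4.1. The first is the kernel inequality mentioned in Section 1.

**Lemma A.** *If $p>j$ and $|z|\le2^p$, then for every design*

$$(\Phi_p^z-\Phi_p)(\Phi_p^z-\Phi_p)^T\preceq C\,4^{-p}|z|^2\,W_p.$$

**Proof of Lemma A:** Put $\vartheta=2^{-p}|z|$. For a unit vector $\alpha$, let

$$F(t)=\sum_k\alpha_k\big(e^{z\cdot(t-2^{-p}k)}-1\big)\phi_{p,k}(t).$$

After the rescaling in (W2), the function multiplying $\alpha_k$ has $C^r$ norm at most $C\vartheta$. The supports have bounded overlap, so $\|F\|_{L_2}\le C\vartheta$.

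Write $P_q$ also for the projection onto $V_q$. The function $P_q(t,\cdot)$ has bounded $L_1$ norm and is supported within $C2^{-q}$ of $t$, and $P_q$ reproduces polynomials of degree less than $r$. Subtracting the Taylor polynomial of $F$ at $t$ gives, for $q\ge p$,

$$|F(t)-P_qF(t)|\le C\vartheta\,2^{-r(q-p)}\,2^{pd/2}\sum_{k:\,|2^pt-k|\le C}|\alpha_k|.$$

Thus $P_qF\to F$ uniformly, and $\|F-P_qF\|_{L_2}\le C\vartheta2^{-r(q-p)}$.

Expand $P_pF$ in the basis of $V_p$, and expand $P_qF-P_{q-1}F$ in the basis of $V_q$ for $q>p$. Since $a_p/a_q=2^{s(q-p)}$, we obtain the pointwise identity

$$a_pF(t)=\sum_{q\ge p}v_q(t)\alpha^{(q)},\qquad|\alpha^{(q)}|\le C\vartheta\,2^{-(r-s)(q-p)}.$$

Because $r>s$, we have $\sum_q|\alpha^{(q)}|^2\le C\vartheta^2$. For $u\in\mathbb R^n$, the Cauchy-Schwarz inequality now yields

$$|u^T(\Phi_p^z-\Phi_p)\alpha|=\Big|\sum_{q\ge p}u^T\Phi_q\alpha^{(q)}\Big|\le C\vartheta\,(u^TW_pu)^{1/2}.$$

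Take the supremum over $\alpha$. Q.E.D.

**Lemma B.** *Let $j<\ell\le N\le\infty$, and suppose that $N=\infty$ or $W_{N+1}\preceq R$. Put $M=R+\sum_{\ell<p\le N}\Phi_p\Phi_p^T$ and $G=\Phi_\ell^TM^{-1}\Phi_\ell$. Then $\Phi_\ell\Phi_\ell^T\preceq4^sM$, and there is $\eta>0$ such that, for $|z|\le\eta2^\ell$,*

$$\|D_\ell ZD_\ell^{-1}\|\le C\qquad\text{for }Z=G,\ (I+G)^{-1},\ (I+G)^{-1/2}.$$

*The entries of these three matrices satisfy $|Z(k,k')|\le Ce^{-\eta|k-k'|}$.*

**Proof of Lemma B:** In either case $W_{\ell+1}\preceq M$. By (4),

$$\Phi_\ell\Phi_\ell^T\preceq4^s\Phi_{\ell+1}\Phi_{\ell+1}^T\preceq4^sM,$$

and so $W_\ell\preceq(1+4^s)M$. Define

$$T_z=M^{-1/2}[\Phi_p^z]_{\ell<p\le N},\qquad T'_z=M^{-1/2}\Phi_\ell^z,$$

where the blocks of $T_z$ are placed side by side. Then $\|T_0\|\le1$ and $\|T'_0\|\le2^s$. For $|z|\le\eta2^\ell$ with $\eta\le1$, Lemma A gives

$$\sum_{p\ge\ell}(\Phi_p^z-\Phi_p)(\Phi_p^z-\Phi_p)^T\preceq C\eta^2\sum_{p\ge\ell}4^{\ell-p}W_p\preceq C\eta^2M.$$

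Therefore $\|T_z-T_0\|+\|T'_z-T'_0\|\le C\eta$.

Since $R$ is diagonal, $DRD^{-1}=R$. Also $D\Phi_p\Phi_p^TD^{-1}=\Phi_p^z(\Phi_p^{-z})^T$. Hence

$$\Omega_z:=M^{-1/2}DMD^{-1}M^{-1/2}=I+T_zT_{-z}^T-T_0T_0^T$$

satisfies $\|\Omega_z-I\|\le C\eta$. For small $\eta$, it follows that

$$D_\ell GD_\ell^{-1}=(T'_{-z})^T\,\Omega_z^{-1}\,T'_z$$

is within $C\eta$ of $G=(T'_0)^TT'_0$. Fix $\eta$ so that both of these deviations are at most $1/2$. This proves the bound for $G$.

As $G\succeq0$, we also have, for every real $x$,

$$\big\|D_\ell\{(1+x^2)I+G\}^{-1}D_\ell^{-1}\big\|\le(1/2+x^2)^{-1}.$$

Taking $x=0$ gives the bound for $(I+G)^{-1}$. The formula $(I+G)^{-1/2}=\frac2\pi\int_0^\infty\{(1+x^2)I+G\}^{-1}dx$ gives the third bound.

Finally, the $(k,k')$ entry of $D_\ell ZD_\ell^{-1}$ is $e^{2^{-\ell}z\cdot(k-k')}Z(k,k')$. Choose $z$ of length $\eta2^\ell$ in the direction of $k-k'$. Q.E.D.

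**Proof of Theorem 4.1:** Formula (9) restates (8). The matrix with rows $\tilde v_\ell(t_i)$ is $RM_{\ell+1}^{-1}\Phi_\ell$. So the $\pi_{\ell,k}$ are the diagonal entries of

$$J_\ell^{1/2}\Phi_\ell^TM_{\ell+1}^{-1}RM_{\ell+1}^{-1}\Phi_\ell J_\ell^{1/2}\preceq J_\ell^{1/2}G_\ell J_\ell^{1/2}\preceq I.$$

Lemma B with $N=\infty$ gives (10). In the notation of its proof,

$$e^{z\cdot t}\,\tilde v_\ell(t)D_\ell^{-1}=v_\ell^z(t)-[v_p^z(t)]_{p>\ell}\;T_{-z}^T\,\Omega_z^{-1}T'_z.$$

By (W1) and (W2), $|v_p^z(t)|\le C\delta2^{-p(s-d/2)}$ for $p\ge\ell$. The displayed row vector therefore has norm at most $C\delta2^{-\ell(s-d/2)}$. Multiply it on the right by the bounded matrix $D_\ell J_\ell^{1/2}D_\ell^{-1}$. The $k$th component of the product is $e^{z\cdot(t-2^{-\ell}k)}g_{\ell,k}(t)$, and optimizing over $z$ gives the first bound in (11).

Similarly,

$$DR^{1/2}M_{\ell+1}^{-1}\Phi_\ell J_\ell^{1/2}D_\ell^{-1}=R^{1/2}M_{\ell+1}^{-1/2}\;\Omega_z^{-1}T'_z\;D_\ell J_\ell^{1/2}D_\ell^{-1}$$

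has norm at most $C$. Its $k$th column gives

$$\sum_i\sigma_i^{-2}g_{\ell,k}(t_i)^2e^{2z\cdot(t_i-2^{-\ell}k)}\le C.$$

Add these inequalities over the $2d$ vectors $z$ of length $\eta2^\ell$ along the coordinate axes, and replace $\eta$ by $\eta/\sqrt d$. Q.E.D.

Two further lemmas are needed for Theorem 5.1.

**Lemma C.** *Suppose that a pyramid satisfies (P1)–(P3), and let $\Lambda=(N+1)\log B+\log(n\omega/\varepsilon)$. For suitable $b$ and $p_0$ of order $\Lambda$, we have $\|\mathsf S-A_{\ell_0}^{-1}\|\le\varepsilon$, and (15) is within $\varepsilon$ of $\log\det A_{\ell_0}$. Computing (14), (15) and the diagonal of $\mathsf S$ takes $O(n\omega^3\Lambda^{3d+1})$ operations per level. The sweeps (16) take $O(n\omega^2\Lambda^d)$ per level.*

**Proof of Lemma C:** We drop the level index where possible.

POWERS. Put $E=I-(I+KG)/c$ and $T=A_{\ell+1}^{-1/2}F_\ell$. Then $G=T^TT$, and by (P2) the symmetric matrix $TKT^T$ has spectrum in $[0,c-1]$. Write $h(x)=\{1-(1+x)/c\}^p=h(0)+xh_1(x)$. Then

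$$E^p=h(0)I+KT^Th_1(TKT^T)T.$$

On $[0,c-1]$ we have $|h_1|\le\sup|h'|\le p(1-1/c)^{p-1}$. Hence $\|E^p\|\le CB^2\theta^p$, where $\theta=1-1/(2c)$. Expanding the product shows that, for any matrix $\Delta$,

$$\|(E+\Delta)^p\|\le CB^2\big(\theta+CB^2\|\Delta\|\big)^p. \tag{17}$$

ERRORS. Take $b\ge\Lambda$. Put $\tau=Be^{-\eta b}$ and $e_\ell=\tau+\|\hat G_\ell-G_\ell\|_*$, so that $e_N=\tau$. Suppose that $B^4e_\ell$ is below a sufficiently small constant. Then $\|\hat K\hat G-KG\|_*\le CBe_\ell$. By (17), $\|\hat E^p\|\le CB^2\theta_1^p$, where $\theta_1=1-1/(4c)$. By the resolvent identity and (P3),

$$\|(I+\hat K\hat G)^{-1}-J\|_*\le CB^3e_\ell.$$

By (P1) these matrices have $O(n\omega)$ rows, so $\|\cdot\|_*\le C(n\omega)^{1/2}\|\cdot\|$. If $p_0$ is a large enough multiple of $b$, the terms omitted from the series in (14) have total $*$-norm at most $\tau$. Truncation does not increase the $*$-norm of an error, and it changes $J_\ell$ and $G_{\ell-1}$ by at most $\tau$. Therefore

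$$\|\hat J_\ell-J_\ell\|_*\le CB^3e_\ell,\qquad e_{\ell-1}\le CB^6e_\ell.$$

Let $C_1$ be any large constant. If $b$ is a large enough multiple of $\Lambda$, then $(CB^6)^{N+1}\tau\le e^{-C_1\Lambda}$. By induction, the smallness assumption holds at every level, and the errors in $\hat K_\ell$, $\hat E_\ell$ and $\hat J_\ell$ are all at most $e^{-C_1\Lambda}$.

By (13), $S_N$ is a sum of at most $N+1$ products, each with at most $4N+2$ factors of norm at most $B$. Also $\|F_N\|^2=\|G_N\|\le B$. Thus $\|\mathsf S-A_{\ell_0}^{-1}\|\le e^{(C-C_1)\Lambda}$.

For the determinant, $\log\det(I+KG)=\mathrm{tr}\{(\log c)I-\sum_{p\ge1}E^p/p\}$, and

$$\|\hat E^p-E^p\|\le CB^4p\,\theta_1^{p-1}\|\hat E-E\|.$$

So each level contributes at most $Cn\omega B^4(e^{-C_1\Lambda}+\theta^{p_0})$ to the error of (15). Both errors are at most $\varepsilon$ when $C_1$ and $p_0/b$ are large enough.

COST. The matrix $\hat E$ is $2b$-banded, so it has $O(\omega b^d)$ nonzero entries per row. Its powers up to $p_0=O(b)$ have $O(\omega b^{2d})$ per row. Forming all these powers costs $O(n\omega^3b^{3d+1})$. This dominates the other steps in (14) and (15), and the cost of sorting the sites and listing their neighbors. The cost of (16) follows from the bandwidths.

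For the diagonal, put $b'=2b+2c$. By (13), $[\hat S_\ell]_{b'}$ involves only entries of $\hat S_{\ell-1}$ whose sites are within

$$(b'+2b+2c)2^{-\ell}=b'2^{-(\ell-1)}$$

of each other. Hence $[\hat S_\ell]_{b'}$ is obtained exactly from $[\hat S_{\ell-1}]_{b'}$ in $O(n\omega^3b^{2d})$ operations. By (P1), $[\hat S_N]_{b'}$ determines the diagonal of $\mathsf S$. Q.E.D.

Let $\tau_0=\infty$, and $\tau_\ell=4^{-\ell}$ for $\ell\ge1$. Define $\mathcal M_\ell$ by restricting the integral in (5) to $(0,\tau_\ell)$. The differences $\mathcal D_\ell=\mathcal M_\ell-\mathcal M_{\ell+1}$ are mixtures of Gaussian kernels, so they are positive definite functions.

**Lemma D.** *There are $\eta\in(0,1/2]$ and $C$ such that the following hold for all $\ell\ge0$.*

*(i) For $|z|\le\eta2^\ell$, the function $\cosh(z\cdot h)\mathcal M_\ell(h)$ is positive definite. So is $C\mathcal M_{\ell+1}-\mathcal M_\ell$.*

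*(ii) $\mathcal M_\ell(h)\le C4^{-\nu\ell}\exp(-2^{\ell-1}|h|)$.*

*(iii) On a product of two dyadic cubes of side $2^{-\ell}$, interpolate $\mathcal D_\ell(t-t')$ at $q\ge2$ Chebyshev points in each of the $2d$ variables. The error is at most $C2^{-q}\exp(-2^{\ell-1}|t-t'|)$.*

**Proof of Lemma D:** (i) Put $\Psi(w)=\int_0^{\tau_\ell}\tau^{s-1}e^{-\tau w}d\tau$. By Fubini's theorem, the Fourier transform of $\cosh(z\cdot h)\mathcal M_\ell(h)$ at $\xi$ is a fixed positive multiple of $\mathrm{Re}\,\Psi(w_z)$, where

$$w_z=1+|\xi|^2-|z|^2+2\mathrm i\,z\cdot\xi.$$

Let $\zeta=4^\ell+|\xi|^2$. For $w$ on the segment from $w_0$ to $w_z$ and for $\tau<\tau_\ell$, we have $|e^{-\tau w}|\le e^{2-\tau\zeta/2}$. Indeed, if $\ell\ge1$ then $\mathrm{Re}\,w\ge\zeta-2\cdot4^\ell$ and $\tau\le4^{-\ell}$, while if $\ell=0$ then $\mathrm{Re}\,w\ge\zeta/2$. Thus $\Psi(w_0)\le C\zeta^{-s}$, and $|\Psi'|\le C\zeta^{-s-1}$ on the segment.

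Integrating only over $\tau<1/\zeta$ gives $\Psi(w_0)\ge\zeta^{-s}/(es)$. Since $|w_z-w_0|\le2\eta\zeta$, we have $\mathrm{Re}\,\Psi(w_z)\ge0$ when $\eta$ is small. This proves the first assertion. The second follows because the transform of $\mathcal M_\ell$ lies between two constant multiples of $(4^\ell+|\xi|^2)^{-s}$.

(ii) Use $|h|^2/(4\tau)\ge2^{\ell-1}|h|-4^{\ell-1}\tau$ in the integral.

(iii) The integral defining $\mathcal D_\ell$ has $\tau\ge4^{-\ell-1}$. So $\mathcal D_\ell$ is entire, and

$$|\mathcal D_\ell(h+\mathrm ih')|\le\exp(4^\ell|h'|^2)\,\mathcal M_\ell(h).$$

By (ii), on the product of the Bernstein ellipses with parameter $4$ around the sides of the two cubes, the function is bounded by $C\exp(-2^{\ell-1}|t-t'|)$, for any $t$ and $t'$ in those cubes. In one variable, the Chebyshev interpolation error is at most $C4^{-q}$ times the supremum on this ellipse, and the Lebesgue constant is $O(\log q)$ (Trefethen (2013), Theorems 8.2 and 15.2). Apply these facts one variable at a time. Q.E.D.

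**Proof of Theorem 5.1:** In each case we construct a pyramid that satisfies (P1)–(P3) and has $\|A-A_{\ell_0}\|\le\varepsilon/(2n)$. Both matrices dominate $I$. So their inverses, and by Weyl's inequality their log-determinants, differ by at most $\varepsilon/2$. We then apply Lemma C with $\varepsilon/2$.

THE WAVELET CASE. We have

$$\mathrm{tr}(R^{-1/2}W_{N+1}R^{-1/2})\le C\rho\,2^{-N(2s-d)},$$

which is at most $\varepsilon/(2n)$ for some $N>j$ with $N=O(L)$. Take $\ell_0=j+1$, $K_\ell=I$ and $F_\ell=R^{-1/2}\Phi_\ell$. Delete the zero columns of $F_\ell$, and the corresponding rows and columns of the filter matrices.

Condition (P1) holds with $\omega=1$. Since $W_{N+1}\preceq R$, Lemma B gives (P2), and also (P3) with $B=O(1)$. Deleting columns causes no difficulty, because the corresponding rows and columns of $G_\ell$ are zero. Thus $\Lambda=O(L)$, and Lemma C gives the stated costs.

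THE MATÉRN CASE. Rescale the design so that $\kappa=1$, and take $\ell_0=0$. At level $\ell$, keep the half-open dyadic cubes that contain design points. Attach to a corner of each cube its $\omega=q^d$ Lagrange polynomials for the Chebyshev grid, extended by zero outside the cube. Let row $i$ of $F_\ell$ consist of their values at $t_i$, multiplied by $\delta/\sigma_i$. Let $K_\ell\succeq0$ be the matrix of $\mathcal D_\ell$ at the grid points.

A polynomial on a cube is also a polynomial on each subcube. Hence $F_{\ell-1}=F_\ell H_\ell$, where $H_\ell$ holds the values of the coarse polynomials on the fine grids. So (P1) holds.

Let $A_\ell^\circ=I+[\delta^2\mathcal M_\ell(t_i-t_{i'})/(\sigma_i\sigma_{i'})]$, so that $A_0^\circ=A$. By Lemma D(ii) and (iii), for $\ell\le N+1$ and $|z|\le\eta2^\ell$, the $(i,i')$ entry of $D(A_\ell-A_\ell^\circ)D^{-1}$ is at most

$$\frac{C\delta^2}{\sigma_i\sigma_{i'}}\big\{(N+1)2^{-q}+4^{-\nu N}\big\}$$

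in absolute value. Its operator norm is therefore at most $C\rho\{(N+1)2^{-q}+4^{-\nu N}\}$. Choose $N$ and $q$ of order $L$ so that this is at most $\varepsilon/(2n)$.

Taking $z=0$ and using the second assertion of Lemma D(i) gives (P2). The first assertion gives $u^TDA_\ell^\circ D^{-1}u\ge|u|^2$ for all real $u$. Hence $u^TDA_\ell D^{-1}u\ge|u|^2/2$, and so $\|DA_\ell^{-1}D^{-1}\|\le2$. Optimizing over $z$,

$$|A_\ell^{-1}(i,i')|\le2\exp(-\eta2^\ell|t_i-t_{i'}|). \tag{18}$$

The entries of $F_\ell$ are at most $Cq^d\rho^{1/2}$, and those of $H_\ell$ are at most $Cq^d$. The entries of $K_\ell$ decay exponentially by Lemma D(ii). Since

$$G_\ell=F_\ell^TA_{\ell+1}^{-1}F_\ell,\qquad J_\ell=I-K_\ell F_\ell^TA_\ell^{-1}F_\ell,$$

(18) gives (P3) with $\log B=O(L)$, after decreasing $\eta$. Thus $\omega=O(L^d)$ and $\Lambda=O(L^2)$, and Lemma C gives the stated costs.

It remains to supply $\hat K_\ell$. Each required entry is an integral of the form (5) over a subinterval bounded away from zero. The integrand is analytic for $\mathrm{Re}\,\tau>0$, where it is bounded by $|\tau|^{\nu-1}e^{-\mathrm{Re}\,\tau}$ uniformly in $h$. Chebyshev quadrature with $O(b)$ nodes on each of $O(\log b)$ dyadic intervals therefore gives the required accuracy $e^{-O(b)}$. There are $O(n\omega^2b^d)$ entries per level, so this cost is dominated by that in Lemma C. Q.E.D.

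**Proof of Corollary 5.2:** By Gram-Schmidt, choose a row vector $x(t)$ of basis functions for $V_j$ such that the matrix $X$ with rows $x(t_i)/\sigma_i$ has orthonormal columns. Put

$$F_\ell=R^{-1/2}\Phi_\ell,\qquad y^\perp=y-XX^Ty,\qquad\Gamma=(X^TA^{-1}X)^{-1}X^TA^{-1}.$$

Since $\Gamma X=I$ and $QX=0$, the BLUP is

$$\hat f=x\,(X^Ty+\Gamma y^\perp)+\sum_{\ell>j}v_\ell F_\ell^TQy^\perp.$$

Run the algorithm with accuracy $\varepsilon'$. Define $\tilde f$ by putting $\mathsf S$ in place of $A^{-1}$ in $\Gamma$ and $Q$, and stopping the sum at level $N$. This predictor is linear and exactly unbiased, and it has $O(nN)$ nonzero terms.

Let $a=\|A\|\le1+C\rho$. The eigenvalues of $X^TA^{-1}X$ lie in $[1/a,1]$. So for $\varepsilon'\le1/(2a)$, the errors in $\Gamma$ and $Q$ are at most $Ca^2\varepsilon'$. Also $\|Q\|\le1$ and $\|\sum_{\ell>N}F_\ell F_\ell^T\|\le\varepsilon'$.

Write $u(\hat f)=l^Ty$. Its mean squared error is

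$$m(u)=|l|^2+\sum_{\ell>j}|u(v_\ell)-l^TF_\ell|^2.$$

Unbiasedness gives $u(x)=l^TX$, so $|u(x)|^2\le m(u)$. Since $\sum_{\ell>j}|l^TF_\ell|^2\le(a-1)|l|^2$, we also have $\sum_{\ell>j}|u(v_\ell)|^2\le a\,m(u)$. By the Cauchy-Schwarz inequality,

$$|u(\tilde f-\hat f)|^2\le Ca^6\varepsilon'\,m(u)\,|y^\perp|^2.$$

Finally, $E|y^\perp|^2\le na$, and $u(\tilde f-\hat f)$ is uncorrelated with the error of the BLUP. Take $\varepsilon'=\varepsilon/(Cna^7)$, which changes $L$ only by a constant factor. Q.E.D.

**Proof of Theorem 5.3:** Fix $N$, $q$, $b$ and $p_0$ from the given bounds, allowing for one extra observation, with accuracy $\varepsilon'=\varepsilon^2/C$. Store the sites of each level in a balanced search tree. With each site store its rows of $\hat K_\ell$, $\hat G_\ell$, $\hat E_\ell$ and $\hat J_\ell$, and its entries of $y^{(\ell)}$. Store also its contributions to (15) and to

$$y^T\mathsf Sy=|y|^2-\sum_\ell(y^{(\ell)})^T\hat J_\ell\hat K_\ell\,y^{(\ell)},$$

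and keep the totals.

Inserting or deleting an observation at $t$ creates or removes $O(1)$ sites per level, all within $c2^{-\ell}$ of $t$. It changes $O(\omega^2)$ entries of $\hat G_N$ and $y^{(N)}$, each by one known term. Suppose that the changed rows of $\hat G_\ell$ and entries of $y^{(\ell)}$ lie within $r_\ell2^{-\ell}$ of $t$. By (14)–(16), all other changes at that level lie within $(r_\ell+Cb^2)2^{-\ell}$ of $t$, and we may take

$$r_{\ell-1}=(r_\ell+Cb^2)/2.$$

Hence $r_\ell\le Cb^2$ at every level. Only $O(\omega b^{2d})$ rows per level need to be recomputed, each in $L^{O(1)}$ operations. The result is exactly what the algorithm of Appendix A produces for the new data, so errors do not accumulate. This proves (i) and (iii).

For a design point $t_i$, the numbers $(\mathsf Sy)_i$ and $\mathsf S_{ii}$ require the entries of $x^{(\ell)}$ and $\hat S_\ell$ only at sites within $(b+c)2^{-\ell}$ of $t_i$. Indeed, by (13) and (16), those entries depend only on entries at level $\ell-1$ within $(b+c)2^{-(\ell-1)}$ of $t_i$. So both numbers can be found in $L^{O(1)}$ operations.

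Now let $\mu$ and $m$ be the predictor and its mean squared error at an arbitrary $t$. We have $m\le\mathcal K(t,t)\le C\delta^2$ and $|\mu|\le\mathcal K(t,t)^{1/2}|y|$. Temporarily insert an observation at $t$, indexed by $*$, with value $0$ and variance $\sigma_*^2=C_2\delta^2/\varepsilon$. The predictor and its mean squared error become

$$\frac{\mu}{1+m/\sigma_*^2}=-\sigma_*(A^{-1}y)_*,\qquad\frac{m}{1+m/\sigma_*^2}=\sigma_*^2\{1-(A^{-1})_{**}\},$$

where $A$ and $y$ now refer to the enlarged data. For large $C_2$, the left sides differ from $\mu$ and $m$ by at most half the tolerances in (ii). Replacing $A^{-1}$ by $\mathsf S$ changes the right sides by at most $\sigma_*\varepsilon'|y|$ and $\sigma_*^2\varepsilon'$. These are within the other half when the constant in $\varepsilon'$ is large enough. Report the two values and delete the temporary observation. Q.E.D.
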